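# The Best Residual of Backtracking Projective Splitting Has Worst-Case Order $N^{-\mu/(4-2\mu)}$ for $\mu$-Hölder Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Eckstein proved that projective splitting with backtracking converges when its forward steps are applied to continuous monotone operators on finite-dimensional spaces. This paper determines the rate. For fixed algorithm parameters and Hölder exponent $\mu\in(0,1)$, the smallest residual in $N$ iterations has worst-case order exactly $N^{-\mu/(4-2\mu)}$, which is slower than the $N^{-\mu/2}$ of the extragradient method. The lower bound needs only one operator on $\mathbb R^4$, and it holds however the trial stepsizes and relaxation factors are chosen within their bounds. One extra term in the linesearch test restores the order $N^{-\mu/2}$.

## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces, let $T_i$ be maximal monotone on $\mathcal H_i$, and let $G_i:\mathcal H_0\to\mathcal H_i$ be bounded and linear. We are interested in solving
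$$0\in\sum_{i=1}^n G_i^*T_i(G_iz)\tag{1}$$
when the operators indexed by some set $\mathcal I_F$ are continuous and defined everywhere.

Projective splitting solves (1) by processing the operators separately, combining the results into a halfspace that contains the primal-dual solutions, and projecting onto that halfspace. The method is due to Eckstein and Svaiter [5, 6]. Linear compositions were added in [1], and asynchronous block-iterative operation in [3]. Johnstone and Eckstein [8] replaced the proximal step on a Lipschitz operator by two forward steps. In [10] they showed that, with backtracking, continuity suffices in finite dimension. Their proof uses compactness and gives no rate. The rates in [9, 11] concern synchronous methods with proximal steps or Lipschitz forward steps.

The result of [10] places projective splitting alongside the methods of Tseng [13] and of Iusem and Svaiter [7], which also need only continuity; see [2] for a recent method of this kind. For $\mu$-Hölder operators, Dang and Lan [4] proved that the extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2/\mu})$ iterations. The same bound is obtained in [15] for a Polyak-type extragradient method with linesearch, and Tseng's method is studied under Hölder continuity in [16]. As observed in [10], one-operator projective splitting differs from the method of [7] only in having a more permissive linesearch test. One might therefore expect it to have the same complexity as these methods.

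The purpose of this paper is to show that it is slower, and to find its exact rate. With the algorithm parameters held fixed and $\mu\in(0,1)$, the results are as follows.

- The algorithm of [10], including its asynchronous and inexact features, reaches residual $\varepsilon$ in $O(\varepsilon^{-(4-2\mu)/\mu})$ iterations (Theorem 1).
- This order is attained in $\mathbb R^4$, on an instance that depends on $\varepsilon$ but works for all admissible sequences of trial stepsizes and relaxation factors (Theorem 2). For $\mu=1/2$ the complexity is thus $\varepsilon^{-6}$, compared with $\varepsilon^{-4}$ for the extragradient method.
- An angle term in the linesearch test improves the worst-case complexity to exactly $\varepsilon^{-2/\mu}$, without knowledge of $\mu$ (Theorems 1 and 3).
- For any constant relaxation factor in $(1,2)$, there are a single operator and a constant trial stepsize for which the exponent of the original algorithm cannot be improved (Theorem 4).

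We prove these statements for general moduli of continuity. Theorem 2 also covers operators with a sufficiently large Lipschitz constant $L$, for which the worst-case iteration count grows like $L^4$ instead of $L^2$.

The upper bounds make the estimates of [8, 9, 10] quantitative, and the angle term is modeled on the inequality underlying the hybrid projection method of Solodov and Svaiter [12]. The main new ingredient is the construction behind the lower bound. To our knowledge, no lower bound for this linesearch was previously known.

Section 2 fixes notation, and Section 3 states the algorithm and its basic properties. Sections 4 and 5 prove the upper and lower bounds. Section 6 constructs the single slow operator.

## 2 Preliminaries and Notation

Following [10], we take $\mathcal H_n=\mathcal H_0$ and $G_n=I$. A primal-dual point is written $p=(z,w_1,\dots,w_{n-1})$, with
$$w_n\triangleq-\sum_{i<n}G_i^*w_i,\qquad \|p\|_\gamma^2\triangleq\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2$$
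for a fixed $\gamma>0$. The Kuhn–Tucker set of (1) is $\mathcal S=\{p: w_i\in T_i(G_iz),\ i=1,\dots,n\}$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. For $t>0$, concavity gives
$$\min\{1,u\}\,\omega(t)\le\omega(ut)\le\max\{1,u\}\,\omega(t)\quad(u\ge0),\qquad \frac{(ut)^2}{\omega(ut)}\ge u\,\frac{t^2}{\omega(t)}\quad(u\ge1).\tag{2}$$
In particular, $t^2/\omega(t)$ increases strictly from $0$ to $\infty$. An operator $T$ *has modulus* $\omega$ if $\|Tx-Tx'\|\le\omega(\|x-x'\|)$ for all $x,x'$. We call $\omega$ *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\to0$.

We write $B(c,r)$ for a closed ball. We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle\zeta,\zeta'\rangle=\operatorname{Re}(\bar\zeta\zeta')$.

## 3 Algorithm, Principal Assumptions, and Preliminary Analysis

The linesearch has parameters $\Delta>0$, $\nu\in(0,1)$ and $\chi\in[0,1)$. The algorithm of [10] is the case $\chi=0$, and $\chi>0$ is our modification.

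**Algorithm 1.** Start from $p^1$ and arbitrary pairs $(x_i^0,y_i^0)$. At iteration $k$, given $I_k\subseteq\{1,\dots,n\}$ and delay indices $d(i,k)\in\{1,\dots,k\}$, do the following.

1. For $i\notin I_k$, keep the previous pair. For $i\in I_k$, put $d=d(i,k)$ and compute $(x_i^k,y_i^k)=(x,y)$ as follows.
   - If $i\notin\mathcal I_F$, solve $x+\rho_i^dy=G_iz^d+\rho_i^dw_i^d+e_i^k$ with $y\in T_ix$, where $e_i^k$ is an error term.
   - If $i\in\mathcal I_F$, take the first $\hat\rho$ among $\rho_i^d,\nu\rho_i^d,\nu^2\rho_i^d,\dots$ for which $x=G_iz^d-\hat\rho\,(T_iG_iz^d-w_i^d)$ and $y=T_ix$ satisfy
$$\langle G_iz^d-x,\,y-w_i^d\rangle\ge\Delta\|G_iz^d-x\|^2+\chi\|G_iz^d-x\|\,\|y-w_i^d\|.\tag{3}$$
2. Form the affine function $\varphi_k(p)=\sum_{i=1}^n\langle G_iz-x_i^k,\,y_i^k-w_i\rangle$ and the *residual*
$$r_k\triangleq\|\nabla\varphi_k\|_\gamma=\Big(\gamma^{-1}\Big\|\sum_{i=1}^nG_i^*y_i^k\Big\|^2+\sum_{i<n}\|x_i^k-G_ix_n^k\|^2\Big)^{1/2}.$$
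3. If $r_k>0$, set $h_k=\max\{\varphi_k(p^k),0\}/r_k$ and $p^{k+1}=p^k-\beta_kh_k\nabla\varphi_k/r_k$. If $r_k=0$ and every index has been processed, stop with $(x_n^k,y_1^k,\dots,y_{n-1}^k)\in\mathcal S$. Otherwise set $p^{k+1}=p^k$.

The following assumptions, which are those of [10], are in force in Sections 3–5.

**Assumption 1.** The set $\mathcal S$ is nonempty. For $i\in\mathcal I_F$, the space $\mathcal H_i$ is finite-dimensional and $T_i$ is continuous with full domain.

**Assumption 2.** For all $i$ and $k$, we have $0<\underline\rho\le\rho_i^k\le\overline\rho<\infty$ and $0<\underline\beta\le\beta_k\le\overline\beta<2$. There are integers $M\ge1$ and $D\ge0$ such that any $M$ consecutive sets $I_k$ cover $\{1,\dots,n\}$ and $k-d(i,k)\le D$.

**Assumption 3.** The errors are bounded, and for some $\sigma\in[0,1)$ every step with $i\notin\mathcal I_F$ satisfies
$$\langle G_iz^d-x,e_i^k\rangle\ge-\sigma\|G_iz^d-x\|^2,\qquad\langle e_i^k,y-w_i^d\rangle\le\sigma\rho_i^d\|y-w_i^d\|^2.$$

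For $\chi=0$, [10, Theorem 1] states that under these assumptions the algorithm either stops at a point of $\mathcal S$ or converges weakly to one.

For $k\ge M$, monotonicity gives $\varphi_k\le0$ on $\mathcal S$. Step 3 is a relaxed projection onto $\{\varphi_k\le0\}$, so for every $p^*\in\mathcal S$,
$$\|p^{k+1}-p^*\|_\gamma^2\le\|p^k-p^*\|_\gamma^2-m\,h_k^2,\qquad m\triangleq\underline\beta(2-\overline\beta)\le1.\tag{4}$$
The iterates are therefore bounded, and all points at which a forward operator is evaluated lie in a compact ball. On that ball the operator is uniformly continuous, so it has a modulus. In Sections 3 and 4, $\omega$ denotes any modulus valid for all the forward operators on these balls. Define another modulus by
$$\Omega(t)=\frac{3}{(1-\chi)\nu}\Big(\omega(t)+(\Delta+1/\underline\rho)\,t\Big).$$

**Lemma 1.** *Every linesearch terminates. If $g=T_iG_iz^d-w_i^d$ and $t=\|G_iz^d-x\|$ for the accepted point $x$, then $\|g\|\le\Omega(t)$ and $\|y-w_i^d\|\le\Omega(t)$.*

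*Proof.* We may assume $g\ne0$. Consider a rejected point $x'$, and put $t'=\|G_iz^d-x'\|$ and $e'=\|T_ix'-T_iG_iz^d\|$. Dividing the failed test by $t'$ gives $\|g\|-e'<\Delta t'+\chi(\|g\|+e')$. Hence
$$(1-\chi)\|g\|<2e'+\Delta t'.$$
By continuity this is false for small $t'$, so the search terminates.

If the first trial is accepted, then $\|g\|\le t/\underline\rho$. Otherwise the last rejected point has $t'=t/\nu$, and (2) yields $\|g\|\le(2\omega(t)+\Delta t)/((1-\chi)\nu)$. In both cases the claims follow, using $\|y-w_i^d\|\le\|g\|+\omega(t)$. ∎

## 4 Upper Bounds on the Residual

In this section, $C$ denotes constants that depend only on $n$, the norms $\|G_i\|$, and the parameters $\gamma,\Delta,\nu,\chi,\sigma,M,D,\underline\rho,\overline\rho,\underline\beta,\overline\beta$. Put $\hat\omega(t)=\omega(t)+t$ and $\tau=M+D-1$.

Consider an iteration $k\ge M+\tau$ at which the algorithm does not stop. The pair $(x_i^k,y_i^k)$ was computed from an iterate $p^{l(i,k)}$ with $k-\tau\le l(i,k)\le k$. Define
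$$a_i=G_iz^{l(i,k)}-x_i^k,\quad b_i=y_i^k-w_i^{l(i,k)},\quad E_k=\max_i\big(\|a_i\|+\|b_i\|\big),\quad \ell_k=\sum_{j=k-\tau}^kh_j.$$

**Lemma 2.** *For every $i$,*
$$\|a_i\|+\|b_i\|\le C\hat\omega(\|a_i\|),\qquad\|a_i\|^2+\chi\|a_i\|\|b_i\|\le C\langle a_i,b_i\rangle.\tag{5}$$
*Furthermore,*
$$r_k\le C(E_k+\ell_k),\qquad\sum_i\langle a_i,b_i\rangle\le C\ell_k(E_k+\ell_k).\tag{6}$$

*Proof.* For $i\in\mathcal I_F$, (5) follows from Lemma 1 and (3). For $i\notin\mathcal I_F$, the stepsize $\rho$ and error $e$ satisfy $\rho b_i=a_i+e$. Assumption 3 then gives
$$\langle a_i,b_i\rangle\ge(1-\sigma)\max\{\|a_i\|^2/\rho,\ \rho\|b_i\|^2\}\ge(1-\sigma)\|a_i\|\|b_i\|.$$
In particular $\|b_i\|\le\|a_i\|/((1-\sigma)\underline\rho)$, and (5) follows.

Next let $a_i'=G_iz^k-x_i^k$ and $b_i'=y_i^k-w_i^k$. Since $\|p^k-p^{l(i,k)}\|_\gamma\le2\ell_k$, we have $\|a_i'-a_i\|+\|b_i'-b_i\|\le C\ell_k$. The identities
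$$\sum_iG_i^*y_i^k=\sum_iG_i^*b_i',\qquad x_i^k-G_ix_n^k=G_ia_n'-a_i'$$
give the first part of (6). Finally, $\sum_i\langle a_i',b_i'\rangle=\varphi_k(p^k)\le\ell_kr_k$, and replacing $a_i',b_i'$ by $a_i,b_i$ changes this sum by at most $C\ell_k(E_k+\ell_k)$. ∎

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $R$ be the $\|\cdot\|_\gamma$-distance from $p^M$ to $\mathcal S$. There is a constant $C$ such that, for every $\delta>0$, the number of iterations $k\ge M+\tau$ with $r_k>C\hat\omega(\delta)$ is at most*
$$\frac{CR^2\,\hat\omega(\delta)^2}{\delta^4}\quad\text{if }\chi=0,\qquad\qquad\frac{CR^2}{\delta^2}\quad\text{if }\chi>0.$$
*In particular, if $\omega(t)=Lt^\mu$ with $\mu\in(0,1]$, then $\min_{M\le k\le N}r_k$ is $O(N^{-\mu/(4-2\mu)})$ for $\chi=0$ and $O(N^{-\mu/2})$ for $\chi>0$.*

*Proof.* Let $i$ attain the maximum defining $E_k$, and put $t=\|a_i\|$. By (5), $E_k\le C\hat\omega(t)$. If $E_k\le\ell_k$, then $t\le\ell_k$. Otherwise, since (5) shows that every term of the sum in (6) is nonnegative,
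$$t^2+\chi t\|b_i\|\le C\ell_kE_k.$$
The left side is at least $t^2$ and at least $\chi tE_k$. In either case there is thus a constant $C_0\ge1$ such that $t^2\le C_0\ell_k\hat\omega(t)$, and such that $t\le C_0\ell_k$ if $\chi>0$.

Let $q=\delta^2/\hat\omega(\delta)$ if $\chi=0$, and $q=\delta$ if $\chi>0$. Whenever $\ell_k\le q/C_0$, we obtain $t\le\delta$ and $\ell_k\le\delta$, so (6) gives $r_k\le C\hat\omega(\delta)$. By (4), $\sum_k\ell_k^2\le(\tau+1)^2R^2/m$. Hence $\ell_k>q/C_0$ for at most $CR^2/q^2$ indices. ∎

For an infinite run, the proof also shows that $E_k\to0$. This is the condition from which [10, Lemma 4] deduces weak convergence. That deduction does not involve the linesearch, so taking $\chi>0$ preserves convergence.

## 5 Matching Lower Bounds

From now on $n=1$, $\mathcal I_F=\{1\}$, $M=1$, $D=0$ and $\gamma=1$. With $T=T_1$ and accepted stepsize $\hat\rho_k$, the algorithm becomes
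$$x^k=z^k-\hat\rho_kTz^k,\qquad z^{k+1}=z^k-\alpha_kTx^k,\qquad\alpha_k=\beta_k\frac{\langle z^k-x^k,Tx^k\rangle}{\|Tx^k\|^2}.\tag{7}$$
Here $r_k=\|Tx^k\|$, and by (3) the run stops exactly when $Tz^k=0$.

Lower bounds for (7) carry over to every $n$. Indeed, take $T_i=T$, $G_i=I$ and $w_i^1=0$, and process all operators synchronously with equal trial stepsizes. The dual variables then remain zero, and $z^k$ follows (7).

We use two elementary facts.

*Threshold property.* Let $g=Tz\neq0$. By monotonicity, $\rho\mapsto\langle g,T(z-\rho g)\rangle$ is nonincreasing. For $\chi=0$ the test reads
$$\langle g,T(z-\rho g)\rangle\ge\Delta\rho\|g\|^2.\tag{8}$$
If (8) holds with equality at $\rho^*$, the acceptable stepsizes are therefore exactly those in $(0,\rho^*]$.

*Scaling.* Let $Tz=A\,S(z/\delta)$ with $A,\delta>0$. A run for $T$, divided by $\delta$, is a run for $S$ in which $\Delta$ is replaced by $\kappa=\Delta\delta/A$ and all stepsizes are multiplied by $A/\delta$.

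Our example acts on two planes. In the first plane, the operator is a rotation on a small disc and almost radial just outside it. The iterate sits outside the disc and the accepted point falls inside. Thus $Tx^k$ is large but almost orthogonal to $z^k-x^k$, and the projection step is tiny. In the second plane, a weak rotation contributes just enough to (8) for the point to be accepted. A faint tangential component outside the disc keeps the iterate from drifting away.

Fix
$$\theta=\nu(2-\overline\beta)/3200,$$
where no attempt has been made to optimize the constant. Let $P(s)=\theta^{-2}\min\{(s-1)_+,6\theta\}$. For $\eta\in(0,1/2]$, let $Q$ interpolate the following values linearly and vanish for $s\ge1+6\theta$.

| $s$ | $0$ | $1+\theta$ | $1+2\theta$ | $1+3\theta$ | $1+4\theta$ | $1+5\theta$ | $1+6\theta$ |
|---|---|---|---|---|---|---|---|
| $Q(s)$ | $0$ | $1+\theta$ | $0$ | $0$ | $\eta$ | $\eta$ | $0$ |

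Define $f:\mathbb C\to\mathbb C$ by $f(0)=0$ and $f(\zeta)=\big(P(|\zeta|)+\mathrm i\,Q(|\zeta|)\big)\zeta/|\zeta|$. Note that $f(\zeta)=\mathrm i\zeta$ for $|\zeta|\le1$.

**Lemma 3.** *The map $f$ is monotone, $|f|\le7/\theta$, and $|f(\zeta)-f(\zeta')|\le2\theta^{-2}\min\{|\zeta-\zeta'|,1\}$.*

*Proof.* The map is continuous, and it is smooth away from finitely many circles. A segment meets these circles in finitely many points, so it suffices to examine the Jacobian. In the polar frame at radius $s$, the Jacobian is
$$\begin{pmatrix}P'&-Q/s\\ Q'&P/s\end{pmatrix}.$$
Since $P,P'\ge0$, its symmetric part is positive semidefinite when $(Q'-Q/s)^2\le4PP'/s$. The left side vanishes unless $1+\theta<s<1+6\theta$. On that interval it is at most $4\theta^{-2}$, while the right side is at least $2\theta^{-3}$. Thus $f$ is monotone.

The bound on $|f|$ is immediate. The absolute values of the four entries sum to at most $\theta^{-2}+9/\theta\le2\theta^{-2}$. Since also $14/\theta\le2\theta^{-2}$, the last claim follows. ∎

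**Lemma 4.** *Let $0<\kappa\le\theta$ and $\Lambda\ge2$. Put $\eta=\kappa/(2\theta)$ and $a=\sqrt{(2-\overline\beta)\eta}$, and define*
$$S(\zeta,\xi)=\big(f(\zeta),\ a\,f(\xi/(2\Lambda))\big)\quad\text{on }\mathbb C^2.$$
*Run (7) on $S$ from $z^1=(1+3\theta,\,3\Lambda/4)$, with $\chi=0$, $\Delta=\kappa$, any initial trial stepsizes $\ge1$, and any $\beta_k\in(0,\overline\beta]$. Then for all $k\le\Lambda^2/(4\kappa^2)$,*
$$\|Sz^k\|\ge\tfrac12,\qquad\|Sx^k\|\ge\tfrac12,\qquad\|z^k\|\ge\Lambda/2.$$

*Proof.* Since $S$ is monotone with $S0=0$, (4) gives $\|z^k\|\le\|z^1\|\le\Lambda$. We show by induction, for $k$ in the stated range, that $z^k=(\zeta^k,\xi^k)$ satisfies
$$1+2\theta\le|\zeta^k|\le1+5\theta,\qquad|\xi^k|^2\ge\tfrac9{16}\Lambda^2-(k-1)\kappa^2.\tag{9}$$
The second inequality implies $|\xi^k|\ge\Lambda/2$.

Assume (9) and drop the index $k$. By rotational symmetry we may take $\zeta=s>0$. Write $P=P(s)$, $Q=Q(s)$, $\lambda=a/(2\Lambda)$ and $b=\lambda|\xi|$. Then $g=Sz=(P+\mathrm iQ,\ \mathrm i\lambda\xi)$, and
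$$\frac2\theta\le P\le\frac5\theta,\qquad0\le Q\le\eta,\qquad\frac{(2-\overline\beta)\eta}{16}\le b^2\le\frac{(2-\overline\beta)\eta}4.\tag{10}$$
In particular, $P^2\le\|g\|^2\le2P^2$ and $Qs+b^2\le2\eta$.

*The linesearch.* Set $\rho^*=(Qs+b^2)/(\kappa\|g\|^2)$. From (10) and $\eta=\kappa/(2\theta)$,
$$\frac{10\theta}\nu=\frac{2-\overline\beta}{320}\le\rho^*P\le\frac12.$$
Every $\rho\in[\nu\rho^*,\rho^*]$ therefore satisfies $10\theta\le\rho P\le1/2$ and $\rho\le\theta/4$. The first component of $x=z-\rho g$ is $x_1=s-\rho P-\mathrm i\rho Q$, and
$$\tfrac12\le s-\rho P\le|x_1|\le s-\rho P+\rho Q\le s-\tfrac12\rho P\le1.$$
The second component $x_2=(1-\mathrm i\rho\lambda)\xi$ has $|x_2|\le2\Lambda$. Hence $y=Sx=(\mathrm ix_1,\ \mathrm i\lambda x_2)$, and direct calculation gives
$$\langle g,y\rangle=Qs+b^2,\qquad\langle y_1,\zeta\rangle=\rho Qs,\qquad\langle y_2,\xi\rangle=\rho b^2,\qquad\|y\|\ge\tfrac12.\tag{11}$$
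So (8) holds with equality at $\rho^*$. The search starts above $\rho^*$, and by the threshold property it accepts some $\rho\in(\nu\rho^*,\rho^*]$. Thus (11) holds at the accepted point, which proves the asserted bounds at iteration $k$.

*The projection.* Let $\phi=\langle z-x,y\rangle=\rho(Qs+b^2)$, so that $\phi\le\kappa/4$. With $\alpha=\beta\phi/\|y\|^2$, the next iterate $z^+=z-\alpha y$ satisfies
$$\alpha\le2\kappa,\qquad\|z^+-z\|=\beta\phi/\|y\|\le\kappa\le\theta.$$
By (11), $|\xi^+|^2\ge|\xi|^2-2\alpha\phi\ge|\xi|^2-\kappa^2$. This is the second part of (9) at $k+1$.

For the first part, (11) and $\alpha|y_1|^2\le\beta\phi$ give
$$|\zeta^+|^2-s^2=-2\alpha\rho Qs+\alpha^2|y_1|^2\le\alpha\rho\big(\beta b^2-(2-\beta)Qs\big).$$
If $s\le1+3\theta$, then $Q=0$, and the equality shows that $|\zeta^+|\ge s$. If $s\ge1+4\theta$, then $Q=\eta$, and the inequality together with (10) shows that $|\zeta^+|\le s$. In all cases the radius changes by at most $\theta$, so it remains in $[1+2\theta,1+5\theta]$. ∎

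**Theorem 2.** *Let $\chi=0$, let $\omega$ be a modulus, and let $R>0$ and $N\ge1$. Define $\delta_N$ by*
$$\frac{\delta_N^2}{\omega(\delta_N)}=\frac R{\Delta\sqrt N},\tag{12}$$
*and suppose that*
$$\delta_N\le R/2,\qquad\omega(\delta_N)/\delta_N\ge4\theta^{-3}(\Delta+1/\underline\rho).\tag{13}$$
*If $\omega$ is non-Lipschitz, (13) holds for all large $N$.*

*(a) If $T$ is monotone with modulus $\omega$ and has a zero within distance $R$ of $z^1$, then some $k\le N$ in (7) satisfies*
$$\max\{\|Tz^k\|,\|Tx^k\|\}\le\frac{36}{\nu^2\sqrt m}\,\omega(\delta_N).$$

*(b) There are a monotone $T:\mathbb R^4\to\mathbb R^4$ with modulus $\omega$ and unique zero $0$, and a point $z^1\in B(0,R)$, such that every run of (7) obeying Assumption 2 satisfies*
$$\min\{\|Tz^k\|,\|Tx^k\|\}\ge\frac{\theta^4}{64}\,\omega(\delta_N)\quad\text{and}\quad\|z^k\|\ge\frac R2\qquad\text{for all }k\le N.$$
*Moreover, $\sup_z\|Tz\|\le\omega(\delta_N)$, and $T$ is linear and skew near $0$.*

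*Proof.* (a) We may assume that the run does not stop within $N$ iterations. By (4), some $k\le N$ has $h_k\le R/\sqrt{mN}$. Put $t=\|z^k-x^k\|$. Then (3), Lemma 1 and (12) give
$$\frac{t^2}{\Omega(t)}\le\frac{h_k}\Delta\le\frac{\delta_N^2}{\sqrt m\,\omega(\delta_N)}.$$
By (13), $\Omega(\delta_N)\le6\omega(\delta_N)/\nu$. Applying (2) to $\Omega$, we find that $u=\max\{1,t/\delta_N\}$ is at most $6/(\nu\sqrt m)$. By Lemma 1, both norms are at most $\Omega(t)\le u\,\Omega(\delta_N)$.

(b) Set
$$\delta=\frac{\theta^2\delta_N}8,\qquad A=\frac{\theta^2\omega(\delta)}4,\qquad\Lambda=\frac R\delta,\qquad\kappa=\frac{\Delta\delta}A.$$
Since $\omega(\delta)/\delta\ge\omega(\delta_N)/\delta_N$, condition (13) gives $\Lambda\ge2$, $\kappa\le\theta$ and $\underline\rho A/\delta\ge1$. Take $S$ from Lemma 4, put $Tz=A\,S(z/\delta)$, and multiply the starting point of that lemma by $\delta$. By Lemma 3 and (2),
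$$\|Tz-Tz'\|\le\omega(\delta)\min\{\|z-z'\|/\delta,1\}\le\omega(\|z-z'\|).$$
Taking $z'=0$ also gives the bound on $\sup_z\|Tz\|$. The statements about the zero and the behavior near it follow from the definition of $f$.

Finally, (2) and (12) yield
$$\frac\Lambda{2\kappa}=\frac{\theta^2R\,\omega(\delta)}{8\Delta\delta^2}\ge\frac{R\,\omega(\delta_N)}{\Delta\delta_N^2}=\sqrt N.$$
So Lemma 4 covers all $k\le N$. After scaling, it gives $\|z^k\|\ge R/2$ and bounds both operator values below by $A/2\ge\theta^4\omega(\delta_N)/64$. ∎

For $\omega(t)=Lt^\mu$, the worst case under (13) is therefore
$$L\left(\frac{LR}{\Delta\sqrt N}\right)^{\mu/(2-\mu)},$$
up to factors depending only on $\nu,\underline\beta,\overline\beta$. When $\mu=1$, condition (13) says that $L\ge4\theta^{-3}(\Delta+1/\underline\rho)$ and $N\ge4L^2/\Delta^2$. For such $L$ and small $\varepsilon$, the worst-case number of iterations has order $L^4R^2/(\Delta^2\varepsilon^2)$.

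We next show that the bound for the modified test is also sharp.

**Theorem 3.** *Let $\chi\in(0,1)$ and $R>0$, and let $\omega$ be a modulus.*

*(a) If $T$ is monotone with modulus $\omega$ and has a zero within distance $R$ of $z^1$, then (7) satisfies $\min_{k\le N}\|Tx^k\|\le\Omega\big(R/(\chi\sqrt{mN})\big)$.*

*(b) Suppose that $\omega$ is non-Lipschitz and the initial trial stepsize is constant. There is $c>0$ such that, for every large $N$, some monotone $T$ on $\mathbb R^3$ with modulus $\omega$ and $T0=0$, and some $z^1\in B(0,R)$, give $\min_{k\le N}\|Tx^k\|\ge c\,\omega(R/\sqrt N)$.*

*Proof.* (a) By (3), $\chi\|z^k-x^k\|\le h_k$. Now apply (4) and Lemma 1.

(b) Fix $e\in(0,1)$ with $(1+2e)^2(\chi+e)\le1$, and put $\Lambda=4\sqrt N$ and $\delta=R/\Lambda$. For $\hat\rho\in(\nu,1]$, let $F:\mathbb R\to\mathbb R$ interpolate the points
$$\big(e\hat\rho(1-1/\nu),\,-2/e\big),\qquad(0,0),\qquad(e\hat\rho,\,e)$$
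linearly and be constant beyond them. Define $S(v,\xi)=\big(F(v),\,2f(\xi/(2\Lambda))\big)$, with $\eta=1/2$.

The operator $S$ is monotone. It is also bounded and Lipschitz, uniformly in $\hat\rho$ and $N$. Hence $Tz=A\,S(z/\delta)$ has modulus $\omega$ if $A=c_0\omega(\delta)$ for a small constant $c_0$. For large $N$ we have $\kappa=\Delta\delta/A\le e$ and $\Lambda\ge\max\{1/\nu,1/e\}$, and the scaled initial stepsize is at least $1$. Choose $\hat\rho$ to be the scaled trial stepsize that lies in $(\nu,1]$.

Let $z=(e\hat\rho,\xi)$ with $b=|\xi|/\Lambda\in[1/2,1]$, and let $g=Sz$. For $\rho\le\hat\rho/\nu$,
$$\langle g,S(z-\rho g)\rangle=eF(e(\hat\rho-\rho))+b^2.$$
This is negative at $\hat\rho/\nu$, so by monotonicity that stepsize and all larger ones are rejected. At $\hat\rho$ it equals $b^2$, while $g$ and $y=S(z-\hat\rho g)$ both have norm at most $(1+2e)b$. By the choice of $e$, the stepsize $\hat\rho$ is accepted.

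The first component of $y$ is zero, so $v$ does not change. Also $\|y\|\ge b$, which gives $\alpha\le2$ and $|\xi^+|^2\ge|\xi|^2-2\alpha\hat\rho b^2\ge|\xi|^2-4$. Start from $(e\hat\rho,\,3\Lambda/4)$. Then this inequality and (4) keep $b$ in $[1/2,1]$ for $N$ iterations. During those iterations, $\|Tx^k\|\ge A/2\ge c_0\,\omega(R/\sqrt N)/8$. ∎

## 6 Slow Convergence for a Single Operator

The operator in Theorem 2 depends on $N$. This leaves open the possibility that each fixed operator eventually converges at a much better rate. We now rule this out for overrelaxed iterations by nesting infinitely many copies of the example. Placing slow phases at widely separated scales is a familiar device; see [14] and the references there. The difficulty here is to make the iterates enter each copy despite the discontinuities of the linesearch.

Fix $\chi=0$, $\beta_k\equiv\beta\in(1,2)$, a non-Lipschitz modulus $\omega$, and positive numbers $\epsilon_N\to0$. Define $\delta_N$ by (12) with $R=1$.

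A *pair* $(T,\rho)$ consists of a bounded continuous monotone operator on $\mathbb R^4$ and a number $\rho>0$. Its run is (7) with $z^1=0$ and constant initial trial stepsize $\rho$. We give pairs the metric $\sup_z\|Tz-T'z\|+|\rho-\rho'|$, and use the following terms.

- A pair has *slack* if $T$ has modulus $\lambda\omega$ for some $\lambda<1$.
- It is *ready* if it has slack and its run stops at an interior point of $T^{-1}(0)$ of norm less than $1$.
- It is *$N$-slow* if $\min\{\|Tz^k\|,\|Tx^k\|\}>\epsilon_N\omega(\delta_N)$ for all $k\le N$.

**Lemma 5.** *Suppose the run of $(T,\rho)$ completes $K$ iterations without stopping. For every $u>1$ close enough to $1$, the pair $(uT,\rho/u)$ generates the same points $z^1,\dots,z^{K+1}$ and $x^1,\dots,x^K$. On some neighborhood of $(uT,\rho/u)$, these points depend continuously on the pair.*

*Proof.* The rescaling preserves trial points and projections, and multiplies the left side of (3) by $u$. The finitely many rejections are strict inequalities, so they persist. The acceptances have positive right sides, so they become strict. By induction over the iterations, nearby pairs make the same decisions, and the formulas (7) are then continuous. ∎

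**Lemma 6.** *Suppose $(T,\rho)$ has slack and $Tz=J(z-c)$ near $c$, where $J$ is skew and $\|c\|<1$. Then every neighborhood of $(T,\rho)$ contains a ready pair.*

*Proof.* Use coordinates centered at $c$. Choose $\hat\rho=\nu^j\rho$ so small that $L=1/\hat\rho-\Delta$ satisfies $L\ge8\|J\|$ and $\beta\hat\rho L>1$. Let $\psi$ equal $1$ on $[0,2]$, vanish on $[3,\infty)$, and be affine in between. For small $r>0$, put
$$Wz=-\psi(\|z\|/r)\,Jz+L\min\{(\|z\|-r)_+,2r\}\frac z{\|z\|}.$$

The second term is the gradient of a convex function. On the shell $2r<\|z\|<3r$, its Jacobian is at least $(L/2)I$, while the Jacobian of the first term has norm at most $4\|J\|$. Off this shell, the first term has a skew Jacobian. Thus $W$ is monotone. Moreover,
$$\|Wz-Wz'\|\le6L\min\{\|z-z'\|,r\}\le\frac{6Lr}{\omega(r)}\,\omega(\|z-z'\|).\tag{14}$$
For small $r$, the pair $(T',\rho)$ with $T'=T+W$ therefore has slack and is close to $(T,\rho)$.

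On $B(0,2r)$ we have $T'z=L(\|z\|-r)_+z/\|z\|$. Also $\langle T'z,z\rangle>0$ whenever $\|z\|>r$. So the zero set of $T'$ is $B(0,r)$, and by [10, Theorem 1] some iterate $z$ lies in $B(0,2r)$.

Suppose $\|z\|=r+d$ with $0<d\le r$. For stepsizes $\rho'\le1/L$, the test (8) reads $1-\rho'L\ge\Delta\rho'$, so the accepted stepsize is $\hat\rho$. The next iterate has norm $r+(1-\beta\hat\rho L)d<r$. In every case, then, the run stops at some $z^K\in B(0,r)$.

If $\|z^K\|<r$, the pair is ready. If $\|z^K\|=r$, choose $e\in(0,r/2)$ so small that all earlier $z^k$ and $x^k$ have norm greater than $r+2e$. On $[r,r+2e]$, replace the radial profile $L(s-r)$ of $T'$ by $2L(s-r-e)_+$. The profile remains nondecreasing, so the operator remains monotone. The change is $L$-Lipschitz and bounded by $Le$, so for small $e$ it preserves slack, as in (14). It also preserves the earlier strict rejections and leaves the accepted steps untouched. Now $z^K$ is interior to the zero set. ∎

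**Lemma 7.** *Let $\mathcal U$ be an open set containing a ready pair. For every large $N$, $\mathcal U$ has an open subset that consists of $N$-slow pairs and contains a ready pair.*

*Proof.* Let $(T,\rho)\in\mathcal U$ be ready, with final iterate $z^K=\bar z$. Choose $R\in(0,1)$ so that $B(\bar z,4R)$ lies in $T^{-1}(0)$ and in the open unit ball. After applying Lemma 5 and shrinking $\mathcal U$, we may assume the following throughout $\mathcal U$: the iterate $z^K$ depends continuously on the pair and lies in $B(\bar z,R)$, and the operator values at $z^k$ and $x^k$ for $k<K$ have norm at least some $e>0$. Choose $\lambda\in(0,1/2)$ such that $T$ has modulus $(1-2\lambda)\omega$.

For large $N$, apply Theorem 2(b) with modulus $\lambda\omega$, radius $R$, $\underline\rho=\rho$ and $\overline\beta=\beta$. This gives an operator $T_N$ and a starting point $v$. The associated scale $\delta'$ solves $\delta'^2/\omega(\delta')=\lambda R/(\Delta\sqrt N)$, so $\lambda R\delta_N\le\delta'\le\delta_N$ by (2). Hence $\sup_z\|T_Nz\|\to0$, and the lower bound of Theorem 2(b) is at least $c_1\omega(\delta_N)$, where $c_1=\theta^4\lambda^2R/64$.

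Put $T^c=T+T_N(\cdot-c)$. For large $N$, all the pairs $(T^c,\rho)$ belong to $\mathcal U$. They have slack and depend continuously on $c$. The map
$$c\mapsto z^K(T^c,\rho)-v$$
thus sends $B(\bar z-v,R)$ continuously into itself. By Brouwer's theorem it has a fixed point $c$. For this $c$ we have $z^K=c+v$ and $\|c-\bar z\|\le2R$, so $T^c=T_N(\cdot-c)$ on $B(c,2R)$.

The run for $T_N$ from $v$ stays in $B(0,R)$ by (4). Its trial points stay in $B(0,2R)$ once $\rho\sup_z\|T_Nz\|\le R$. From iteration $K$ onward, the run for $T^c$ is therefore its translate by $c$. For large $N$ we also have $\epsilon_N<c_1$ and $\epsilon_N\omega(\delta_N)<e$, so $(T^c,\rho)$ is $N$-slow.

By Lemma 5, a slight rescaling of this pair retains slack and has an open neighborhood in $\mathcal U$ consisting of $N$-slow pairs. Near $c$, the rescaled operator has the form required by Lemma 6. That neighborhood therefore contains a ready pair. ∎

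**Theorem 4.** *Let $\chi=0$ and $\beta_k\equiv\beta\in(1,2)$. Let $\omega$ be a non-Lipschitz modulus, let $\epsilon_N\to0$ be positive, and define $\delta_N$ by (12) with $R=1$. There are a monotone $T:\mathbb R^4\to\mathbb R^4$, with modulus $\omega$ and a zero in $B(0,1)$, and a constant initial trial stepsize such that the run of (7) from $z^1=0$ satisfies*
$$\min_{k\le N}\ \min\{\|Tz^k\|,\|Tx^k\|\}>\epsilon_N\,\omega(\delta_N)\qquad\text{for infinitely many }N.$$

*Proof.* The pair $(0,1)$ is ready. Starting from its open neighborhood of radius $1/2$, apply Lemma 7 repeatedly. This gives integers $N_1<N_2<\cdots$ and nested closed balls with radii tending to zero, where the $j$th ball is centered at a ready pair and consists of $N_j$-slow pairs.

The centers converge to a pair $(T,\rho)$ that lies in every ball. Monotonicity and the modulus $\omega$ pass to uniform limits. The operator at each center has a zero in the compact set $B(0,1)$, so $T$ has one too. ∎

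Taking $\omega(t)=t^\mu$ with $\mu\in(0,1)$ and $\epsilon_N=1/\log(N+1)$ shows that, under the assumptions of [10], the exponent $\mu/(4-2\mu)$ cannot be increased even if the constant may depend on the operator. Overrelaxation is used only in Lemma 6, and we have not proved Theorem 4 for $\beta\le1$; Theorem 2 has no such restriction. Our lower bounds concern the iterates and accepted points for general monotone operators. We have not determined the exact rates for averaged iterates or for gradients of convex functions.
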